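# A Smoothing Transformation of Nearly Least Dimension for Linearly Constrained log-optimal Portfolios and its Landscape Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The substitution $b_i=w_i^2$ moves the log-optimal portfolio problem from the simplex to the sphere, where every second-order critical point is optimal. We determine, to within one, the dimension that such a transformation needs under arbitrary linear constraints. Let $\Delta$ be the largest number of edges at a vertex of the feasible polytope. The polytope is the image of a closed manifold of dimension $\Delta+1$ under a $C^\infty$ map with this property, and no manifold of dimension less than $\Delta$ will do. When the price relatives are bounded above and away from zero, a finitely differentiable version of the map makes the gradient flow converge to a log-optimal portfolio from almost every initial point. We also show that every compact convex semialgebraic set has a $C^\infty$ parametrization whose fourth-order critical points are optimal, and that four cannot be replaced by three. These are existence theorems, without bounds on running time.

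**Keywords:** log-optimal portfolio, smooth parametrization, polytope, strict saddle, gradient flow.

**AMS Subject Classification:** 90C26, 52B05, 57R45, 91G10.

## §1. Introduction

This paper asks how many variables it takes to remove the constraints from a log-optimal portfolio problem without creating false optima. For linear constraints it answers the question to within one variable.

Consider $m$ stocks whose daily price relatives form a random vector $X$. A portfolio is a point $b$ of the simplex $B=\{b: b_i\ge 0,\ \sum b_i=1\}$. Position limits and risk controls confine $b$ to a compact convex set $K\subset B$. In an i.i.d. market the best long-run growth [7] is obtained by solving

$$\max_{b\in K} W(b),\qquad W(b)=\mathsf E[\log (b^TX)].\tag{1}$$

For $K=B$, Huang and Ye [10], following Brockett [5], put $b_i=w_i^2$ and applied stochastic gradient ascent on the unit sphere. The same can be done with any smooth map $\varphi$ from a closed manifold $M$ onto $K$, where closed means compact and without boundary. The mean dynamics of the resulting adaptive algorithm are

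$$\frac{dw}{dt}=\operatorname{grad}_M (W\circ\varphi)(w).\tag{2}$$

Concavity is lost, but on the sphere every non-optimal critical point is a strict saddle [17]. Levin, Kileel and Boumal [16] isolated this feature as a property of $\varphi$ alone, called "$2\Rightarrow1$", and raised the problem of constructing such maps for a given set. We call them *2-benign*.

Two general constructions are known when $K$ is a polytope. The first writes each slack as a square [8], [16]. It works for simple polytopes, but otherwise produces a singular variety, which Tang and Toh [20] handle by stratification and projected gradient steps. The second uses $\sum_v w_v^2v$, with one variable for each vertex $v$, and so may need exponentially many variables. One can also pass to a simple polytope that projects onto $K$, but Kaibel and Walter [11] showed that such polytopes often need exponentially many facets.

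We first construct, for every polytope whose graph has maximum degree $\Delta$, a smooth 2-benign parametrization of dimension $\Delta+1$. A short local argument shows that dimension $\Delta$ is necessary (Theorem 1). Thus the global structure of the polytope costs at most one dimension. The key step joins local copies of the map of Huang and Ye along a family of closed curves that change only through saddles. We deduce the convergence of (2) from almost every initial point in bounded markets (Theorem 2). Secondly, we show that if only fourth-order critical points are required to be optimal, then every compact convex semialgebraic set can be parametrized, and polytopes need only a dimension polynomial in their number of facets (Theorem 3). Finally, we evaluate these results for several portfolio constraints.

Section 2 describes the transformation and Section 3 analyzes it. Section 4 treats fourth order, and Section 5 contains the applications.

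## §2. Description of the transformation

We identify the affine hull of $K$ with $R^n$, $n\ge1$. For $x\in K$, let
$$N(x)=\{c: c\cdot x'\le c\cdot x\ \text{ for all } x'\in K\}$$
be the normal cone. A *parametrization* of $K$ is a map $\varphi$ from a closed manifold onto $K$. Smooth means $C^\infty$.

As in [1], a point $w$ is *critical of order $k$* for a function $f$ to be maximized if

$$f(w')\le f(w)+o(\operatorname{dist}(w',w)^k)\quad\text{as } w'\to w .$$

For $k=2$ this means that the gradient vanishes and the Hessian is negative semidefinite.

A $C^k$ parametrization is *$k$-benign* if, for every smooth function $W$ defined near $K$, each critical point $w$ of order $k$ of $W\circ\varphi$ satisfies $\nabla W(\varphi(w))\in N(\varphi(w))$. For concave $W$ this says that $\varphi(w)$ is optimal. We write $d_k(K)$ for the least dimension of a smooth $k$-benign parametrization.

For a $C^2$ map $\varphi$ into $R^n$ and $c\in R^n$, call $w$ a *$c$-trap* if $d(c\cdot\varphi)_w=0$ and the Hessian of $c\cdot\varphi$ at $w$ is negative semidefinite on $\ker d\varphi_w$.

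**Lemma 1** (a) A critical point $w$ of order 2 of $W\circ\varphi$ is a $c$-trap for $c=\nabla W(\varphi(w))$.

(b) At a $c$-trap with $c\ne0$, the Hessian of $c\cdot\varphi$ is not positive definite on any $n$-dimensional subspace.

**Proof** By the chain rule, $W\circ\varphi$ and $c\cdot\varphi$ have the same differential at $w$ and the same Hessian on $\ker d\varphi_w$. This gives (a). In (b), $d\varphi_w$ has rank at most $n-1$, so its kernel meets every $n$-dimensional subspace nontrivially. □

For the rest of this section, $K=P$ is a polytope whose graph has maximum degree $\Delta$. Put $S^n=R^n\cup\{\infty\}$. A *frame* is a tuple $p=(p_0,\dots,p_\Delta)$ of points of $P$. It *fits at* $x\in S^n$ if its convex hull and $P$ coincide in a neighborhood of $x$. This is automatic for $x\notin P$. Where $p$ fits, the map $u\mapsto\sum u_j^2p_j$ on the unit sphere $S^\Delta$ is our local model.

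**Lemma 2** At each $x\in S^n$ some frame fits. If $p$ and $p'$ fit at $x$, there is a smooth path of frames from a permutation of $p$ to $p'$, all of which fit on one neighborhood of $x$.

**Proof** For $x\notin P$, use a straight path. Otherwise translate $x$ to $0$. Let $F$ be the face containing $0$ in its relative interior, $L$ its linear span, and $f=\dim L$. Let $G_1,\dots,G_k$ be the faces of dimension $f+1$ containing $F$.

At a vertex of $F$, at least $f$ edges lie in $F$, and each $G_i$ contains a further edge. The latter edges are distinct, because $G_i\cap G_j=F$ for $i\ne j$. Hence

$$f+k\le\Delta.\tag{3}$$

We claim that $p$ fits at $0$ if and only if

(a) the convex hull of its entries in $F$ is a neighborhood of $0$ in $L$, and

(b) for each $i$, some entry $g_i$ lies in $G_i\setminus F$.

Necessity follows by intersecting the hull with $F$ and with $G_i$. For sufficiency, note that the images of the $g_i$ generate the extreme rays of the pointed cone $(R_+P)/L$. So every $y\in P$ can be written as
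$$y=l+\sum a_ig_i,\qquad l\in L,\quad a_i\ge0,\quad |l|+\sum a_i\le C|y|.$$
For small $y$, condition (a) puts $l/(1-\sum a_i)$ in the hull, and hence also $y$. This argument gives a uniform neighborhood along any compact path on which (a) and (b) are witnessed by entries in fixed positions. By (3), fitting frames exist.

Now fix $g_i^0\in G_i\setminus F$, and let $p$ fit at $0$. Permute $p$ so that its first $k$ entries witness (b), and move these linearly to the $g_i^0$. Move every other entry outside $F$ linearly to $0$. The last $r=\Delta+1-k$ entries now lie in $F$ and satisfy $\sum\lambda_jp_j=0$ for some $\lambda_j\in(0,1]$. Shrink each of them to $\lambda_jp_j$, which preserves (a).

These entries now form an $f\times r$ matrix of rank $f$ whose columns sum to zero. Conversely, every small matrix of this kind satisfies (a). Such matrices correspond to linear surjections $R^{r-1}\to L$. They form a connected open set, unless $r-1=f\ge1$, in which case there are two components, exchanged by swapping two columns. Paths in this set can be taken polygonal, and scaled so that all columns stay in $F$.

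Reducing $p'$ in the same way, we obtain a polygonal path as required. It becomes smooth if we let it rest at each corner. □

We do not try to choose a fitting frame as a continuous function of $x$. Instead we replace each $x$ by a union of closed curves along which the frame may vary. No curve may be born or die as $x$ moves, since that could create a false local maximum. Maps with only saddle-type folds are familiar in singularity theory [19], but the next construction is self-contained.

**Lemma 3** There are a closed manifold $\Omega$ of dimension $n+1$, a smooth surjection $\xi:\Omega\to S^n$, a smooth map $p:\Omega\to P^{\Delta+1}$ and a number $\delta>0$ with the following properties.

(i) The frame $p(\omega)$ fits at every point at distance less than $\delta$ from $\xi(\omega)$.

(ii) Near each critical point of $\xi$, the map $p$ is constant and $\Omega$ has the form
$$\{(x,\tau,y):\tau^2-y^2=\rho(x)\},\qquad \xi=x,\qquad d\rho\ne0 .$$
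The critical point has $\tau=y=0$.

**Proof** We first choose a finite system of frames and paths. By compactness there are finitely many frames $p^a$ and compact sets $C_a$, whose interiors cover $S^n$, such that $p^a$ fits on $C_a$. Include all permutations of each $p^a$, with the same set $C_a$.

An *input* of $a$ consists of an index $b$, called its source, an open set $U\subset C_b$, and a smooth path $\gamma:[0,1]\to P^{\Delta+1}$ from $p^b$ to $p^a$ that fits on $U$. The case $b=a$ is allowed. By Lemma 2, each $C_a$ is covered by the sets $U_1,\dots,U_l$ of finitely many inputs.

We can arrange that $l=2$ for every index. If $l=1$, repeat the input. If $l>2$, add an index $a'$ with $p^{a'}=p^a$, and let $C_{a'}\subset U_1\cup\dots\cup U_{l-1}$ be a compact neighborhood of $C_a\setminus U_l$. Transfer the first $l-1$ inputs to $a'$. Give $a$ a new input with source $a'$, set $\operatorname{int}C_{a'}$ and constant path. Then continue with $a'$.

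Next we build one piece of $\Omega$ for each $a$. Denote its inputs by $(b_\pm,U_\pm,\gamma_\pm)$. Choose smooth functions $t_\pm:S^n\to[0,1]$ with supports $T_\pm\subset U_\pm$, such that the sets $O_\pm=\operatorname{int}\{t_\pm=1\}$ cover $C_a$. Choose an open set $V_a\supset C_a$ with $\overline V_a\subset O_-\cup O_+$. Choose a smooth function $\lambda:S^n\to[-2,2]$ equal to $-2$ near $\overline V_a\setminus O_+$ and to $2$ near $\overline V_a\setminus O_-$.

The closure of $\{x\in \overline V_a:|\lambda(x)|<2\}$ lies in $O_-\cap O_+$. Let $\rho:S^n\to[-1,1]$ be a smooth function that is negative on this closure, is positive outside $O_-\cap O_+$, and has $0$ as a regular value. Put

$$H_a=\{(x,\tau,y)\in S^n\times R\times(-5,5):\ \tau^2-y^2=\rho(x)\},\qquad \xi=x .$$

The part of $H_a$ where $\pm\tau>0$ is the *branch* of the input $\pm$. Fix a smooth function $\chi:R\to[0,1]$ equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. On the two branches define

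$$p(x,\tau,y)=\gamma_\pm\big(t_\pm(x)\chi(y)\big).\tag{4}$$

Where $\tau=0$ we have $\rho(x)\le0$ and $|y|\le1$, so both formulas equal $p^a$ nearby. Thus $p$ is smooth on $H_a$, and (ii) holds there.

Consider the band
$$J_a=\{(x,\tau,y)\in H_a:\ x\in V_a,\ |\tau-\lambda(x)|<\tfrac12,\ y>0\}.$$
For $x\in V_a$, either $\rho(x)<0$ and $x\in O_-\cap O_+$, or $\lambda(x)=\pm2$ and $x\in O_\pm$. In both cases $0<\tau^2-\rho(x)<9$ whenever $|\tau-\lambda(x)|<\frac12$. Hence $J_a\cong V_a\times(-\frac12,\frac12)$ over $V_a$. Moreover the argument of $\gamma_\pm$ in (4) equals $1$ on $J_a$, so $p=p^a$ there.

We now join the pieces. Let $i$ be an input with source $b$ and support $T_i$. Note that $T_i\subset C_b\subset V_b$. Reserve for $i$ a sub-band $J^i\subset J_b$, rescaled to $V_b\times(-5,5)$. For different inputs use subintervals with disjoint closures inside $(-\frac12,\frac12)$. Put
$$E_i=\big(V_b\times(-5,5)\big)\setminus\big(T_i\times[-4,4]\big).$$
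For $(x,y)\in E_i$, the function $\rho$ of the piece containing the branch of $i$ satisfies $y^2+\rho(x)>0$. So this branch also contains a copy of $E_i$, with coordinates $(x,y)$.

For every input $i$, delete $T_i\times[-4,4]$ from $J^i$, delete the part of the branch of $i$ lying over $S^n\setminus V_b$, and identify the two copies of $E_i$. Call the result $\Omega$.

The argument of $\gamma_i$ in (4) is $0$ on the deleted and identified parts of the branch. These parts therefore meet no band $J_a$, and the operations for different inputs do not interfere. On both copies of $E_i$ we have $p=p^b$, so $p$ and $\xi$ are well defined on $\Omega$.

To see that $\Omega$ is a closed manifold, we work over a small open set $U\subset S^n$. For each input $i$, either $U\cap T_i=\emptyset$ or $U\subset V_b$.

- In the first case the branch over $U$ is open and closed in its piece over $U$, and the operation just discards it.
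- In the second case the operation removes $U\times[-4,4]$ from $J^i$ and attaches the branch along the collar $4<|y|<5$.

Thus every free end $|y|\to5$ of every piece is either discarded or glued along a collar. It follows that $\xi^{-1}(U)$ is a Hausdorff manifold without boundary, proper over $U$. So $\Omega$ is closed. The unreserved points of the bands survive, and the $V_a$ cover $S^n$, so $\xi$ is onto.

Finally, each point of $\Omega$ has a representative in the closure of some branch $i$ with $x\in T_i$. Indeed, points of bands have this property, and surviving branch points with $x\notin T_i$ were identified with points of bands. The frame at such a point lies on $\gamma_i$, and so fits on the neighborhood $U_i$ of the compact set $T_i$. This gives (i). □

We can now describe the parametrization.

**Transformation T:**

**Step 0** Take $\Omega,\xi,p,\delta$ from Lemma 3. On $\xi^{-1}(R^n)\times S^\Delta$ define
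$$\Phi(\omega,u)=\xi(\omega)-\sum_{j=0}^\Delta u_j^2p_j(\omega).$$

**Step 1** By Sard's theorem, choose a regular value $z$ of $\Phi$ so small that $\operatorname{dist}(x,x+z)<\delta$ for all $x\in P$.

**Step 2** Put
$$M=\Phi^{-1}(z),\qquad \varphi(\omega,u)=\sum_{j=0}^\Delta u_j^2p_j(\omega)=\xi(\omega)-z.\tag{5}$$

## §3. Landscape analysis of Transformation T

We begin with the lower bound, which is the easy half. Examining the second derivative at an extreme point is an idea from the theory of tight immersions [13]. The determinant count is the usual degree bound for linear matrix inequalities [9].

**Lemma 4** Let $k\in\{2,3\}$, and let $\varphi:M\to K$ be a $k$-benign $C^k$ parametrization. If $N(v)$ has nonempty interior, then
$$N(v)=\{c: c\cdot Q\preceq0\}$$
for a vector $Q$ of quadratic forms in $\dim M$ variables. If $K$ is a polytope and $v$ is a vertex, then $\dim M\ge\deg v$.

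**Proof** Translate $v$ to $0$, and choose $\ell$ with $|x|\le\ell\cdot x$ on $K$. Use a chart $h$ centered at a preimage of $0$. The function $\ell\cdot\varphi\ge|\varphi|$ has a minimum at $h=0$. Hence $\varphi(h)=Q(h)+o(|h|^2)$ with $|Q|\le\ell\cdot Q$.

Let $Z$ be the null space of the positive semidefinite form $\ell\cdot Q$. It lies in the kernel of every form $c\cdot Q$. Let $h_1$ be the component of $h$ orthogonal to $Z$.

The convex cone $N'=\{c:c\cdot Q\preceq 0\}$ contains $N(v)$. For $c\in\operatorname{int}N'$ we have $c\cdot Q(h)\le-\kappa|h_1|^2$ with $\kappa>0$, and $0$ is critical of order 2 for $c\cdot\varphi$.

If $k=3$, the cubic term of $\ell\cdot\varphi$ vanishes on $Z$ by nonnegativity, and hence so does that of $\varphi$. Therefore
$$c\cdot\varphi(h)\le-\kappa|h_1|^2+C|h_1||h|^2+o(|h|^3)\le o(|h|^3),$$
and $0$ is critical of order 3. In both cases $c\in N(v)$. Taking closures gives $N'=N(v)$.

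The polynomial $\det(c\cdot Q|_{Z^\perp})$ has degree at most $\dim M$. It is nonzero at $c=-\ell$ and vanishes on the boundary of $N(v)$. At a vertex of a polytope, the facets of $N(v)$ span $\deg v$ distinct hyperplanes, and each contributes a linear factor. □

We come to the main result.

**Theorem 1** For every polytope $P$ whose graph has maximum degree $\Delta\geq1$, Transformation T is a smooth 2-benign parametrization of dimension $\Delta+1$. Consequently
$$\Delta\le d_3(P)\le d_2(P)\le\Delta+1 .$$

**Proof** The set $M$ is a manifold without boundary of dimension $(n+1)+\Delta-n=\Delta+1$. It is a closed subset of $\xi^{-1}(P+z)\times S^\Delta$, and hence compact. Clearly $\varphi(M)\subset P$. Given $x\in P$, choose $\omega$ with $\xi(\omega)=x+z$. The frame $p(\omega)$ fits at $x$, so $x$ lies in its hull. Thus $\varphi$ is onto.

Let $(\omega,u)$ be a $c$-trap and put $x=\varphi(\omega,u)$. By Lemma 1(a), it suffices to show that $c\in N(x)$. There is a Lagrange multiplier $\mu\in R^n$ such that
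$$\mathcal L=c\cdot\xi-\mu\cdot\Phi=(c-\mu)\cdot\xi(\omega)+\sum_j u_j^2\,\mu\cdot p_j(\omega)$$
has a critical point at $(\omega,u)$ on $\xi^{-1}(R^n)\times S^\Delta$. On the tangent space of $M$, the Hessians of $\mathcal L$ and $c\cdot\varphi$ agree.

We first vary $u$. Stationarity on the sphere gives $\mu\cdot p_j=\mu\cdot x$ whenever $u_j\ne0$. If $u_j=0$, the $j$th coordinate direction is tangent to $M$ and lies in $\ker d\varphi$. The Hessian in this direction is $2\mu\cdot(p_j-x)$, which must be nonpositive.

So $x$ maximizes $\mu$ over the hull of $p(\omega)$. This hull coincides with $P$ near $x$, and therefore $\mu\in N(x)$.

We next vary $\omega$. If $u_j\neq0$, the function $\mu\cdot p_j$ on $\Omega$ attains at $\omega$ the maximum of $\mu$ over $P$, so its differential vanishes there. Stationarity of $\mathcal L$ thus reduces to
$$(c-\mu)\cdot d\xi_\omega=0.$$

Suppose that $c\ne\mu$. Then $\omega$ is a critical point of $\xi$, and by Lemma 3(ii), $c-\mu=\kappa\nabla\rho$ with $\kappa\ne0$. The directions $\partial_\tau$ and $\partial_y$ lie in $\ker d\xi$, and $p$ is constant near $\omega$. So these directions are tangent to $M$ and lie in $\ker d\varphi$. On their span, the Hessian of $\mathcal L$ equals that of
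$$\kappa\,\rho\circ\xi=\kappa(\tau^2-y^2).$$
This form is indefinite, contrary to the definition of a trap. Hence $c=\mu\in N(x)$.

A smooth 2-benign map is also 3-benign, and Lemma 4 supplies the lower bound. □

The lower bound persists if parametrizations are tested only on objectives of the form (1). Indeed, Lemma 4 uses only linear objectives. For the constant market $X=(1,\dots,1)^T+\epsilon c$, the objective $\log(1+\epsilon c^Tb)$ gives the same critical points of each order as $c^Tb$.

We close this section with the dynamical system (2). The next result extends the almost-everywhere convergence in [10, Theorem 3] to all linear constraints. It does not require the optimum to be unique.

**Theorem 2** Let $P\subset B$ be a polytope with maximum degree $\Delta\ge1$, and let $r\ge\Delta+2$ be an integer. There is a $C^r$ parametrization $\varphi:M\to P$ of dimension $\Delta+1$ with the following property. Suppose that the price relatives are almost surely bounded above and below by positive constants, and give $M$ any $C^2$ Riemannian metric. Then for almost every initial point, the solution of (2) converges to a point whose image solves (1) on $P$.

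**Proof** In Lemmas 2 and 3, take all cutoff functions and reparametrizations of polygonal paths to be semialgebraic and of class $C^r$. Sard's theorem still applies, because $r\ge\Delta+2$. The proof of Theorem 1 then gives a 2-benign $C^r$ map that is semialgebraic in suitable local charts.

The bounds on $X$ make $W$ real analytic near $P$. So $W\circ\varphi$ is locally definable in the o-minimal structure generated by restricted analytic functions. By the Kurdyka–Łojasiewicz inequality [14], each trajectory of (2) has finite length and converges to a critical point.

At a non-optimal critical point the Hessian has a positive eigenvalue. The derivative of the time-one map of (2) then has an eigenvalue greater than $1$. For a $C^1$ diffeomorphism, the initial points whose orbits converge to such fixed points form a null set [15, Theorem 2]. □

**Remark 1** We have not decided whether $d_2(P)=\Delta$ for every polytope. Equality holds for simple polytopes, by squared slacks, and in Example 1 below. Theorem 2 concerns the mean dynamics only. We make no claim about almost sure convergence of the stochastic recursion, or about the cost of evaluating $\varphi$.

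## §4. Fourth-order transformations for general constraints

The degree $\Delta$ can be exponential in the number of constraints, and for some curved constraints Lemma 4 rules out every dimension. We show that both difficulties disappear at order four.

In this section $K$ is compact, convex and semialgebraic, and $0$ is an interior point. We write $\|\cdot\|_K$ for its gauge and $h(c)=\max_{x\in K}c\cdot x$. The letter $C$ denotes constants that depend only on $K$ and on the maps already chosen.

**Lemma 5** There are a quartic form $q_0$ on some $R^D$ and a vector $q:R^D\to R^n$ of quartic forms such that $\|q\|_K\le q_0$, and the ratios $q(z)/q_0(z)$ with $q_0(z)>0$ are dense in $K$. For a polytope with $l$ facets one can take $D=n+l+2$.

**Proof** For $K=\{x:a_i\cdot x\le1,\ i=1,\dots,l\}$, take $z=(z_0,x,y,\alpha)$ and
$$G_i=z_0^2-z_0\,a_i\cdot x-y_i^2,\qquad q=\alpha^2z_0x,\qquad q_0=\alpha^2z_0^2+\alpha^4+\sum G_i^2 .$$
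Then $a_i\cdot q\le\alpha^2z_0^2+\alpha^2|G_i|\le q_0$. For $x\in K$, set $z_0=1$, solve $G_i=0$ for $y_i$, and let $\alpha\to0$. The ratio tends to $x$.

In general, $K$ is a finite union of sets $\{x:f_{ij}(x)\ge0\text{ for all }j\}$ with polynomials $f_{ij}$ [4, Theorem 2.7.2]. It is therefore the projection of the zero set of
$$g(x,y)=\prod_i\sum_j(f_{ij}(x)-y_{ij}^2)^2,$$
and a bounded set of $y$ suffices. Put $e(x)=\max(\|x\|_K-1,0)$. By the Łojasiewicz inequality [4, Theorem 2.6.6], there is one integer $L\geq1$ such that on each bounded set $e^{L+1}\le Cg^2$, with $C$ depending on the set. Since $t^{2L}e\le t^{2L+2}+e^{L+1}$, on bounded sets we have

$$\alpha^2e(x)\le C|\Gamma|^2,\qquad \Gamma=\big(g(x,y),\ t^{L+1},\ \alpha-t^L\big).\tag{6}$$

Introduce a new variable for each monomial in $(x,y,t)$ of degree between $2$ and $\deg\Gamma$. Attach to it the quadratic equation that defines it as a lower monomial times a variable. Let $u$ list all variables, including $x$ and $\alpha$. Let $\mathbf g(u)$ list the residuals of these equations and the components of $\Gamma$, rewritten as affine functions of $u$. By induction on the degree, $|\Gamma|\le C|\mathbf g|$ on bounded sets.

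For $x\in K$ and $0<t<1$, the other variables can be chosen in a fixed ball so that $\alpha=t^L$ and $|\mathbf g|=t^{L+1}$. With one more slack variable we may also require $|u|=R$, for a fixed large $R$. Append $R^2-|u|^2$ to $\mathbf g$.

Homogenize $\mathbf g$ to a vector $G$ of quadratic forms in $z=(z_0,u)$, and put
$$q=\alpha^2z_0x,\qquad q_0=\alpha^2z_0^2+C_0|G|^2 .$$
If $|u|\le2R|z_0|$, scale to $z_0=1$. Then (6) gives $\|q\|_K\le q_0$ for large $C_0$. Elsewhere $|G|$ is at least a constant multiple of $|z|^2$, and the inequality again holds for large $C_0$. At the points chosen above, $q/q_0=x/(1+C_0t^2)\to x$ as $t\to0$. □

Next we construct a parametrization that becomes nearly benign under arbitrarily small perturbations. We use Kolmogorov's shifted grids [12], and a component of zero weight as in the rank-deficiency argument of Burer and Monteiro [6].

**Lemma 6** Let $S=S^n\times S^{2n}\times(S^{2n+1})^{2n+1}$. There is a smooth family of maps $\psi_t:S\to R^n$, $0\le t\le t_0$, with $\psi_0(S)=K$ and the following property. For $t>0$ and $|c|=1$, every $c$-trap of $\psi_t$ satisfies
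$$c\cdot\psi_t\ge h(c)-Ct.$$

**Proof** By the uniformization theorem [3, Theorem 0.1], $K$ is the image of a compact analytic $n$-manifold $E$ under an analytic map. Embed $E$ smoothly in $R^{2n+1}$, and extend the map by a tubular retraction and a cutoff. This gives a smooth surjection $\sigma$ from $S^{2n+1}=R^{2n+1}\cup\{\infty\}$ onto $K$.

For $i=0,\dots,2n$, divide $R^n$ into unit cubes centered at the points of $Z^n+\frac{i}{2n+1}(1,\dots,1)$. Call $i$ *good* for $\eta\in R^n$ if $\eta$ is at distance at least $1/(6n+3)$ from the walls of this grid. Each coordinate of $\eta$ spoils at most one index, so at least $n+1$ indices are good.

For each center $\eta_0$, choose a point of $E$ whose image maximizes $\eta_0\cdot x$ over $K$. Let $\nu_i:R^n\to R^{2n+1}$ take this value on the good part of the cube, and interpolate to $0$ at the walls with a fixed cutoff. All derivatives of $\nu_i$ are bounded, and

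$$\eta\cdot\sigma(\nu_i(\eta))\ge h(\eta)-C\quad\text{if $i$ is good for }\eta.\tag{7}$$

Regard $\nu_i$ as a map into the unit sphere $S^{2n+1}$ by stereographic projection. Write points of $S$ as tuples $(y,u,\theta_0,\dots,\theta_{2n})$ of unit vectors, and let $\bar y$ be the first $n$ coordinates of $y$. Define

$$\psi_t=\sum_i u_i^2\sigma(\theta_i)+tH\bar y,\qquad H=1+\sum_i u_i^4+e^{-1/t}\sum_i\theta_i\cdot\nu_i(\bar y/t).$$

The last term of $H$ extends smoothly by zero at $t=0$. Consider a $c$-trap with $t>0$ small. We apply Lemma 1(b) to each group of variables in turn.

As a function of $y$, the factor $H$ is within $O(t)$ of a constant in $[1,2]$, in the $C^2$ norm. Stationarity therefore puts $y$ within $O(t)$ of $\pm(c,0)$. Near $-(c,0)$ the Hessian in $y$ is positive definite, which is excluded. Thus $|\bar y-c|\le Ct$ and $c\cdot\bar y>0$.

As a function of the positive weights $u_i^2$, the value $c\cdot\psi_t$ is a strictly convex quadratic on a simplex. Hence at most $n$ weights are positive. So some index $i$ that is good for $\bar y/t$ has $u_i=0$.

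For this index, $c\cdot\psi_t$ depends on $\theta_i$ only through a positive multiple of $\theta_i\cdot\nu_i(\bar y/t)$. The minimum of this function is excluded, so $\theta_i=\nu_i(\bar y/t)$. By (7), $c\cdot\sigma(\theta_i)\ge h(c)-Ct$.

Finally, the $u_i$ direction lies in $\ker d\psi_t$. The Hessian in this direction is
$$2\Big[c\cdot\sigma(\theta_i)-c\cdot\psi_0-2t(c\cdot\bar y)\sum_j u_j^4\Big],$$
and must be nonpositive. As $|\psi_t-\psi_0|\le Ct$, the estimate follows. □

**Theorem 3** Every compact convex semialgebraic set $K$ of dimension $n\ge1$ has a smooth 4-benign parametrization by a product of spheres. If $K$ is a polytope with $l$ facets, then
$$d_4(K)\le l+4n^2+8n+3 .$$

**Proof** Write points of the unit sphere $S^D$ as $(z,1-2s)$, with $z\in R^D$ and $s\in[0,1]$. Then $|z|^2=4s(1-s)$. For small $\epsilon,\delta>0$, define on $S\times S^D$

$$\varphi=\big(1-\tfrac12s^3-\epsilon q_0(z)\big)\,\psi_t(w)+\epsilon q(z),\qquad t=\delta s^4.\tag{8}$$

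The coefficient of $\psi_t$ is positive. Since $\|\psi_t\|_K\le1+Ct$, we have $\|\varphi\|_K\le1-\frac12s^3+Ct\le1$. At $s=0$ we have $\varphi=\psi_0$, so $\varphi$ maps onto $K$. The dimension is $4n^2+7n+1+D$, which gives the stated bound for polytopes.

Take a critical point of order 4 of $W\circ\varphi$, with image $x$, and put $c=\nabla W(x)$. We must show that $c\in N(x)$. We may assume that $c\ne0$, and normalize so that $|c|=1$.

Suppose that $s>0$. Holding the second factor fixed, we see from Lemma 1(a) that $w$ is a $c$-trap of $\psi_t$. Let $\hat z=z/|z|$, or any unit vector if $s=1$. By Lemmas 5 and 6, the bounded quantity
$$A=c\cdot q(\hat z)-q_0(\hat z)\,c\cdot\psi_t(w)$$
satisfies $A\le Ct$. Along the meridian with direction $\hat z$,
$$\partial_s(c\cdot\varphi)=-\tfrac32s^2\,c\cdot\psi_t+32\epsilon s(1-s)(1-2s)A+O(\delta s^3).$$
The middle term is at most $C\epsilon s^2$: for $s\le\frac12$ use $A\le Ct$, and for $s\ge\frac12$ use $|A|\le C$. Also $c\cdot\psi_t\ge\min_{|c'|=1}h(c')-C\delta$, and this minimum is positive. So the derivative is negative when $\epsilon$ and $\delta$ are small, uniformly in $c$.

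For $s<1$ this contradicts stationarity. At the pole $s=1$, the meridian direction lies in $\ker d\varphi$, and the second derivative along it is $-\frac12\partial_s(c\cdot\varphi)>0$. This is again a contradiction.

Hence $s=0$. Near this pole $z$ is a coordinate, and for fixed $w$ formula (8) gives
$$\varphi=x+\epsilon\big(q(z)-q_0(z)x\big)+O(|z|^6).$$
Criticality of order 4 forces $c\cdot q(z)\le q_0(z)\,c\cdot x$ for all $z$. By the density in Lemma 5, $c\in N(x)$. □

**Remark 2** Theorem 3 excludes false local maxima, but it does not imply convergence of (2) from almost every initial point. Recognizing critical points of order 4 is NP-hard in general [1].

## §5. Applications

**Example 1 (position limits)** Impose $b_i\le1/k$, where $k$ is an integer with $1\le k<m$. The vertices are the equally weighted portfolios of $k$ stocks, and $\Delta=k(m-k)$.

This dimension is attained in Brockett's setting [5], by the map $\Pi\mapsto\operatorname{diag}(\Pi)/k$ on orthogonal projections of rank $k$. The map is onto by the Schur–Horn theorem. At a $c$-trap, $\Pi$ commutes with $\operatorname{Diag}(c)$. If $\Pi$ is not a maximizer, there are unit eigenvectors $a\in\ker\Pi$ and $a'\in\operatorname{im}\Pi$ of $\operatorname{Diag}(c)$, with the larger eigenvalue belonging to $a$. Their supports are disjoint. So rotating $a'$ toward $a$ fixes the diagonal to first order and increases the objective to second order, which is impossible at a trap.

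Thus $d_2=k(m-k)$. The case $k=1$ shows that the sphere of [10] has the least possible dimension.

**Example 2 (hierarchical limits)** Impose arbitrary upper and lower bounds on the weights of stocks, industries and sectors, where any two groups are nested or disjoint. The polytope need not be simple, and it may have exponentially many vertices.

The constraints active along an edge say that its direction sums to zero on each block of a partition of the stocks. Since the solution space is a line, the direction is $e_i-e_j$ for some pair $\{i,j\}$. Three edges at a vertex cannot be coplanar, so the pairs occurring at one vertex form a triangle-free graph. By Mantel's theorem, $\Delta\le\lfloor m^2/4\rfloor$. Theorem 1 now gives
$$d_2\le\lfloor m^2/4\rfloor+1$$
for every such system of limits. By Example 1, this is sharp to within one.

**Example 3 (crossed limits)** Take one stock from each of $q$ sectors in each of $q$ regions, and give every sector and every region the weight $1/q$. The feasible set is a scaled Birkhoff polytope, whose vertices have degree [2]
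$$\Delta=\sum_{j=2}^q\binom qj(j-1)!.$$
For $q=10$, Theorem 1 shows that $d_2$ is $1112073$ or $1112074$, while Theorem 3 gives $d_4\le 26995$. In general $d_2\geq(q-1)!$, whereas $d_4=O(q^4)$.

**Example 4 (a floor on the Sharpe ratio)** Take cash and three stocks with uncorrelated excess returns of equal positive mean and equal variance. In terms of the stock weights, a floor on the Sharpe ratio gives
$$K=\Big\{b\in R^3_+:\ \kappa|b|\le\sum b_i\le1\Big\}.$$
Let $1<\kappa<\sqrt2$. Choose a unit vector $p=(p_1,p_2,0)$ with $p_1,p_2>0$ and $p_1+p_2=\kappa$, and put $\nu=\kappa p-(1,1,1)$.

The face $N(0)\cap p^\perp$ is generated by the independent vectors $\nu$ and $-e_3$. So the ray of $\nu$ is a face of $N(0)$. By the Cauchy–Schwarz inequality, any $b\in K$ orthogonal to $\nu$ is a multiple of $p$, and hence is orthogonal to $e_3$ as well. This ray is therefore not exposed.

All faces of a set defined by a linear matrix inequality are exposed [18]. By Lemma 4, $K$ has no 2-benign or 3-benign parametrization of any dimension. The order four in Theorem 3 is thus the least possible.
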